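# Maximising Entropy Precisely: Independence Constraints and Towers of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum entropy function can often be specified by a few parameters of a Bayesian network. This paper asks how precisely the maximisation must then be carried out. I construct probability and independence constraints on $5k+4$ two-valued variables, whose constraint graph is triangulated with cliques of size at most three, with the following property. A proposition has probability 1 at every global maximum of entropy, but probability 0 at a local maximum whose entropy falls short by less than the reciprocal of a tower of $k$ exponentials. With larger constraint sets, $2m+11$ variables yield positive maximum entropy probabilities below the reciprocal of a tower of height $2^m$. I also determine how tall such towers can be asymptotically. For any fixed system of constraints that is polynomial in the probabilities and in a parameter $\varepsilon$, and that leaves $k$ degrees of freedom, every positive maximum entropy probability is, for small $\varepsilon$, at least the reciprocal of a $k$-fold exponential of a power of $1/\varepsilon$. The height $k$ is attained for every $k$.

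## 1 Introduction

According to the maximum entropy principle, an agent should choose her belief function $p$ so as to fit her background knowledge and, subject to that, to make

$$H=-\sum_v p(v)\log p(v) \tag{1}$$

as large as possible.[^1] Williamson showed that much of the expense of this choice can often be avoided.[^2] One joins any two variables that share a constraint, triangulates the resulting graph, and optimises over the parameters of a corresponding Bayesian network. He observed that many independence constraints can be absorbed by removing arrows, and he proposed deciding entailment in probabilistic logic by querying the network. He left open how numerical and Lagrange multiplier methods would perform on the new parameters.

My aim is to establish a limit on what this approach can guarantee. A count of parameters tells us how many numbers must be found, but not to how many digits. We shall see that, once independence constraints are admitted, the number of free parameters enters the worst-case precision as the *height of a tower of exponentials*. Write $\exp_0(z)=z$ and $\exp_{k+1}(z)=e^{\exp_k(z)}$.

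In §3 I give probability and independence constraints on $5k+1$ variables, none involving more than three variables, whose maximum entropy functions are all represented by a network with no arrows. One parameter of this network is nevertheless positive and smaller than $1/\exp_k(5)$. The mechanism is simple. An event of small probability $\alpha$ contributes about $\alpha\log(1/\alpha)$ to the entropy. Independence constraints can attach to it an entropy cost of about $\alpha/\alpha_0$, where $\alpha_0$ is the probability of another event. The best trade-off has $\alpha$ near $e^{-1/\alpha_0}$, and the step can be repeated. With conditional independence and larger constraint sets it can be repeated exponentially often (§4).

The converse is harder. In §5 I consider any fixed system of polynomial constraints depending on a parameter $\varepsilon$. As $\varepsilon\to0$, the height of the tower cannot exceed the number of degrees of freedom, and a variant of the example attains this bound exactly. Finally, §6 shows that these minute quantities can determine whether a conclusion receives probability 0 or probability 1.

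[^1]: [Jaynes 1957].
[^2]: [Williamson 2002] §§4–8.

## 2 Framework and Notation

Let $V$ be a set of $n$ variables, each with finitely many values, and let $N$ be the number of assignments $v$ to $V$. We identify a probability function $p$ with the vector $x$ of its values $p(v)$. Logarithms are natural. In the examples each variable $A$ is two-valued, with assignments $a$ and $\neg a$.

A *premise* is either a statement $p(\theta)=r$, for a propositional sentence $\theta$, or a statement that certain sets of variables are mutually independent, perhaps conditional on a further set. Every premise amounts to finitely many polynomial equations in $x$. The variables that a constraint involves form its *constraint set*. The *constraint graph* joins two variables whenever they share a constraint set.

Let $\mathbb C$ be the set of functions satisfying the constraints. A *maximum entropy function* maximises $H$ on $\mathbb C$. A *local maximiser* maximises $H$, not necessarily strictly, on a neighbourhood of itself in $\mathbb C$.

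Convex constraints provide a point of comparison. Suppose $\mathbb C$ is convex, $p$ is its maximum entropy function and $q\in\mathbb C$. Differentiating $H$ at $p$ in the direction of $q$ gives the familiar inequality $-\sum_v q(v)\log p(v)\le H(p)$.[^3] Using $H(p)\le\log N$ and Pinsker's inequality respectively, we get

$$p(\theta)\ge N^{-1/q(\theta)}\ \text{ if } q(\theta)>0,\qquad\quad 2\,(p(\theta)-q(\theta))^2\le H(p)-H(q). \tag{2}$$

Thus maximising entropy makes a probability at most exponentially smaller than the constraints allow it to be, and nearly maximal entropy ensures nearly correct beliefs. Both assurances will fail for independence constraints.

To measure the failure we let the constraints depend on a small parameter. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. A *family* consists of sets $\mathbb C_\varepsilon$ of probability functions on a fixed domain, for $\varepsilon$ in some interval $(0,\varepsilon_1]$, such that $\{(\varepsilon,x):x\in\mathbb C_\varepsilon\}$ is semialgebraic. It has *at most $k$ degrees of freedom* if each $\mathbb C_\varepsilon$ has dimension at most $k$.

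The *height* of a family is the least $k$ for which there is a constant $c>0$ such that, for all sufficiently small $\varepsilon$, every positive probability awarded by a maximum entropy function on $\mathbb C_\varepsilon$ is at least $1/\exp_k(\varepsilon^{-c})$.

[^3]: [Csiszár 1975].

## 3 From Independence Constraints to Towers

Fix $k\ge1$ and $0<\varepsilon\le1/100$. Take a variable $A_0$, and variables $A_i,B_i,B'_i,C_i,E_i$ for $i=1,\dots,k$. The premises $\Gamma_k(\varepsilon)$ are $p(a_0)=\varepsilon$ and, for each $i$,

$$
\begin{aligned}
p\big(e_i\wedge\neg(b_i\leftrightarrow b'_i)\big)&=1/4, &&\text{with } B_i,B'_i,E_i \text{ mutually independent},\\
p(c_i\vee a_i)&=1/2, &&\text{with } C_i,A_i \text{ independent},\\
p\big((a_{i-1}\wedge e_i)\vee(\neg a_{i-1}\wedge c_i)\big)&=1/2, &&\text{with } A_{i-1},E_i,C_i \text{ mutually independent}.
\end{aligned}
\tag{3}
$$

The only cycles in the constraint graph are the triangles formed by the constraint sets of size three. So the graph is triangulated, and its cliques have size at most three.

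Call a choice of marginals for the $5k+1$ variables a *chain* if their product satisfies $\Gamma_k(\varepsilon)$. Write

$$\alpha_i=p(a_i),\quad \omega_i=\frac{\alpha_i}{1-\alpha_i},\quad p(e_i)=\frac{1+\rho_i}{2},\quad p(b_i)=\frac{1+\beta_i}{2},\quad p(b'_i)=\frac{1+\beta'_i}{2}.$$

The second line of Equation 3 forces $\alpha_i\le1/2$, so the odds $\omega_i$ lie in $[0,1]$. The three lines become, in turn,

$$\beta_i\beta'_i=\frac{\rho_i}{1+\rho_i},\qquad p(c_i)=\frac{1-\omega_i}{2},\qquad \omega_i=\rho_i\,\omega_{i-1}. \tag{4}$$

The chains form a compact set, and every $(\rho_1,\dots,\rho_k)\in[0,1]^k$ occurs in some chain. Taking each $\rho_i=1$ gives $\alpha_k=\varepsilon$, so the constraints themselves do not make $a_k$ any less probable than $a_0$.

Put $\eta(z)=z\log(1/z)$ and $h(z)=\eta(z)+\eta(1-z)$, and let

$$\Delta(z)=\log2-h\Big(\frac{1+z}{2}\Big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\qquad(|z|\le1).$$

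We shall maximise expressions of the form

$$\Psi=\sum_{i=1}^k\big[f_i(\alpha_i)-\Delta(\omega_i)-\Delta(\rho_i)-\Delta(\beta_i)-\Delta(\beta'_i)\big].$$

When every $f_i=h$, the entropy of the product function is $\Psi+h(\varepsilon)+4k\log2$. Later sections need two other choices of $f_i$.

**Lemma 3.1** Suppose each $f_i(\alpha)$ is one of $h(\alpha)$, $2h(\alpha)$ and $h(\alpha)+\alpha\log2$. Then every chain that maximises $\Psi$ has $\beta_i=\beta'_i$ for all $i$, and

$$0<\alpha_k<\frac1{\exp_k(1/(20\varepsilon))}.$$

**Proof:** We first reduce the problem to $k$ parameters. At a maximum each $\rho_i\ge0$. If $\omega_{i-1}>0$, this follows from Equation 4. If $\omega_{i-1}=0$, then $\rho_i=\beta_i=\beta'_i=0$ is permitted and is the unique best choice of these three numbers.

For a fixed product $\beta_i\beta'_i\ge0$, the series for $\Delta$ shows that $\Delta(\beta_i)+\Delta(\beta'_i)$ is least exactly when $\beta_i=\beta'_i$. Hence these are equal, and $(\rho_1,\dots,\rho_k)$ maximises

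$$\Phi=\sum_{i=1}^k\big[F_i(\omega_i)-G(\rho_i)\big]$$

over $[0,1]^k$. Here $\omega_i=\omega_0\rho_1\cdots\rho_i\le1/99$, and

$$F_i(\omega)=f_i\Big(\frac{\omega}{1+\omega}\Big)-\Delta(\omega),\qquad G(\rho)=\Delta(\rho)+2\Delta\Big(\sqrt{\frac{\rho}{1+\rho}}\Big).$$

The derivative of $h(\omega/(1+\omega))$ is $\log(1/\omega)/(1+\omega)^2$. So for each choice of $f_i$ we have $F_i'(\omega)\le2\log(1/\omega)$ on $(0,1/99]$. Also $F_i(0)=0$, and $F_i(\omega)/\omega\to\infty$ as $\omega\to0$.

From the series, $G(0)=0$, $G'(0)=1$, and $G'(\rho)\to\infty$ as $\rho\to1$. Moreover

$$G'(\rho)\ge\rho+(1+\rho)^{-2}\ge\max(\rho,1-\rho)\ge1/2.$$

Next we show that the maximum is interior. No $\rho_i$ equals 1, because $G$ has infinite slope there. Suppose $i$ is the first index with $\rho_i=0$. Then all later $\rho_j$ vanish, as we saw above. Replacing $\rho_i$ by a small $\rho>0$ changes $\Phi$ by $F_i(\rho\,\omega_{i-1})-G(\rho)>0$, a contradiction.

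Therefore $\rho_i\,\partial\Phi/\partial\rho_i=0$, which says that $\rho_iG'(\rho_i)=\sum_{j\ge i}\omega_jF_j'(\omega_j)$. It follows that

$$\rho_i\le4S_i,\qquad\text{where } S_i=\sum_{j\ge i}\eta(\omega_j). \tag{5}$$

I claim that $S_i\le2\eta(\omega_i)$, so that later stages have little effect on earlier ones. This is clear for $i=k$. If it holds for $i+1$, then Equation 5 gives $\rho_{i+1}\le8\eta(1/99)<0.38$. Since $\eta\le1/e$,

$$\frac{\eta(\omega_{i+1})}{\eta(\omega_i)}=\rho_{i+1}+\frac{\eta(\rho_{i+1})}{\log(1/\omega_i)}<0.38+\frac1{e\log99}<\frac12 .$$

Thus $S_i\le\eta(\omega_i)+2\eta(\omega_{i+1})\le2\eta(\omega_i)$, and the claim follows by downward induction.

Equation 5 now gives $\omega_i/\omega_{i-1}\le8\,\omega_i\log(1/\omega_i)$. Cancelling $\omega_i>0$,

$$1/\omega_i\ge\exp\big(1/(8\omega_{i-1})\big).$$

Let $g_i=1/(16\omega_i)$. These numbers are non-decreasing, and $g_0\ge1/(20\varepsilon)\ge5>\log16$. So $g_i\ge e^{2g_{i-1}}/16\ge e^{g_{i-1}}$. Hence $0<\alpha_k<1/g_k\le1/\exp_k(1/(20\varepsilon))$. ■

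**Theorem 3.2** For $k\ge1$ and $0<\varepsilon\le1/100$, every maximum entropy function $p$ for $\Gamma_k(\varepsilon)$ makes all the variables mutually independent, and satisfies

$$0<p(a_k)<\frac1{\exp_k(1/(20\varepsilon))}.$$

In particular the family $\Gamma_k$ has height at least $k$.

**Proof:** If $p$ satisfies the premises, it agrees on each constraint set with the product of its marginals. That product therefore satisfies the premises too, and it has greater entropy unless it equals $p$. Now apply Lemma 3.1 with every $f_i=h$. For the last statement, note that for each $c$ we have $\exp_k(1/(20\varepsilon))>\exp_{k-1}(\varepsilon^{-c})$ once $\varepsilon$ is small. ■

The network here is as small as a network can be, with one free parameter per variable. Yet already at $\varepsilon=1/100$, the number of digits in the *exponent* of a floating point value for $p(a_k)$ outgrows every tower of fixed height as $k$ increases.

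The Lagrange multipliers are no easier to record. In the parameterisation by marginals, $\alpha_k$ occurs only in the constraint $p(c_k\vee a_k)=1/2$. The multiplier $\lambda$ of that constraint must satisfy $\log(1/\omega_k)+\lambda(1-p(c_k))=0$, so $|\lambda|\ge\exp_{k-1}(5)$.

## 4 From Small to Large Constraint Sets

The stages of the example are all alike. If larger constraint sets are allowed, we can describe them all at once by conditioning on an index.

**Theorem 4.1** For $m\ge1$ and $0<\varepsilon\le1/100$ there are $O(m)$ consistent premises on $2m+11$ two-valued variables, and a sentence $\phi$, such that every maximum entropy function satisfies

$$0<p(\phi)<\frac1{\exp_{2^m}(1/(20\varepsilon))}.$$

Apart from the number $\varepsilon$, the premises have total length polynomial in $m$.

**Proof:** Let $k=2^m$. Take two blocks $I,J$ of $m$ variables, each block read in binary as a number in $\{1,\dots,k\}$. Take six *stage variables* $A^-,A,B,B',C,E$, and five further variables $Z_1,Z_2,Z_3,W,D$.

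Let $\theta_1,\theta_2,\theta_3$ be the sentences in Equation 3, with $a^-$ in place of $a_{i-1}$ and the other subscripts dropped. Let $r_1,r_2,r_3$ be their prescribed probabilities. The premises are as follows.

1. The variables in $I$ are mutually independent, each true with probability $1/2$.
2. The stage variables are mutually independent conditional on $I$.
3. For $j=1,2,3$: $p(z_j\leftrightarrow\theta_j)=1$, $p(z_j)=r_j$, and $Z_j$ is independent of $I$.
4. $p(a^-\wedge[I=1])=\varepsilon/k$.
5. $p(w)=1/2$, and $W$ is independent of $I\cup\{A^-,A\}$.
6. With probability 1: $J=I$ if $w$; $J\equiv I-1\pmod k$ if $\neg w$; and $d$ is equivalent to $[J\ne k]\wedge((w\wedge a)\vee(\neg w\wedge a^-))$.
7. $W$ is independent of $J\cup\{D\}$.

Binary subtraction of 1 can be expressed by sentences of polynomial length, so the premises have the size stated.

Premises 1–3 say that $I$ is uniform and that Equation 3 holds conditional on each value of $I$. By premises 5 and 6, $J$ is uniform conditional on either value of $W$, and for $j<k$,

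$$p(d\wedge[J=j]\mid w)=p(a\wedge[I=j]),$$
$$p(d\wedge[J=j]\mid\neg w)=p(a^-\wedge[I=j+1]).$$

For $j=k$ both left-hand sides vanish. So premise 7 says exactly that $p(a\mid I=j)=p(a^-\mid I=j+1)$ for all $j<k$.

Together with premise 4, this shows that the marginals of the stage variables, conditional on $I=1,\dots,k$, make up a chain. Conversely, every chain arises from a function that satisfies the premises and makes $W$ independent of $I$ and the stage variables jointly.

Now $J$, $D$ and the $Z_j$ are determined by the other variables. Hence

$$H\le\log2+\log k+\frac1k\big(\Psi+h(\varepsilon)+4k\log2\big),$$

where $f_i=2h$ for $i<k$ and $f_k=h$. Equality holds for the functions just described. So the chain of a maximum entropy function maximises $\Psi$. Take $\phi=a\wedge[I=k]$, which has probability $\alpha_k/k$, and apply Lemma 3.1. ■

## 5 From Degrees of Freedom to Height

The example of §3 gains one exponential for each parameter $\rho_i$. We shall now see that no system of polynomial constraints can do better.

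**Theorem 5.1** Fix a family with at most $k$ degrees of freedom, and a real polynomial $Q(\varepsilon,x)$. There are $c,\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $x,\tilde x$ are local maximisers on $\mathbb C_\varepsilon$:

(i) either $Q(\varepsilon,x)=0$ or $|Q(\varepsilon,x)|\ge1/\exp_k(\varepsilon^{-c})$;

(ii) either $H(x)=H(\tilde x)$ or $|H(x)-H(\tilde x)|\ge1/\exp_{2k}(\varepsilon^{-c})$.

The plan is to treat a maximiser as a function of $X=1/\varepsilon$, and to study the field generated by $X$, its probabilities and their logarithms. This field turns out to be closed under differentiation, so a tall tower in it brings a whole sequence of lower rates of growth with it. But it also turns out to have room for only $k+2$ independent rates of growth, even after $\log X$ is included.

We need four published results. Let $\mathbb R_{\mathrm{an}}$ be the real field with the restricted analytic functions. *Definable* will mean definable, with parameters, in $\mathbb R_{\mathrm{an}}$ expanded by $\exp$.

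**O-minimality.**[^4] Every definable subset of $\mathbb R$ is a finite union of points and intervals. Choices from definable families of non-empty sets can be made definably, and every infinite definable set contains an injective definable curve. The germs at $+\infty$ of definable real functions form an ordered field $\mathbb G$, closed under differentiation, and each germ has a limit in $[-\infty,\infty]$. A first-order formula holds of germs if and only if it holds of their values at all large arguments. I shall call this last fact *transfer*.

Write $X$ for the identity germ, and $\nu$ for the natural valuation of $\mathbb G$. Thus $\nu$ is a homomorphism from $\mathbb G^\times$ onto a $\mathbb Q$-vector space, and $\nu(g)=0$ just when $g$ has a finite non-zero limit.

**The valuation inequality.**[^5] Given $g_1,\dots,g_m\in\mathbb G$, let $\langle g_1,\dots,g_m\rangle$ consist of the germs $\varphi(g_1,\dots,g_m)$ with $\varphi$ definable in $\mathbb R_{\mathrm{an}}$. This is a real closed subfield of $\mathbb G$, and the values of $\nu$ on it span a $\mathbb Q$-space of dimension at most $m$.

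Such a field contains $\log g$ for each of its positive elements $g$ with $\nu(g)=0$, because the logarithm is analytic near $\lim g$.

**Ax's theorem.**[^6] Let $\delta$ be a derivation of a field of characteristic zero, with field of constants $C$. Suppose that $r\ge1$, that $\delta u_i=\delta t_i/t_i$ for $i=1,\dots,r$, and that $u_1,\dots,u_r$ are $\mathbb Q$-linearly independent modulo $C$. Then $C(t_1,\dots,t_r,u_1,\dots,u_r)$ has transcendence degree at least $r+1$ over $C$.

**The Hahn embedding.**[^7] Every ordered field extending $\mathbb R$ embeds over $\mathbb R$, as an ordered field, in a field of formal series $\sum_\gamma c_\gamma\tau^\gamma$. The series have real coefficients and well-ordered supports in a divisible ordered abelian group. The natural valuation of a series is its least exponent.

Now fix a family with at most $k$ degrees of freedom. A *maximising germ* is a vector $x\in\mathbb G^N$ whose value at each large $X$ is a local maximiser on $\mathbb C_{1/X}$. Let $t_1,\dots,t_M$ be its non-zero coordinates, let $u_i=\log t_i$, and let $T$ be the diagonal matrix with entries $t_i$. Put

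$$\Lambda=\mathbb R(X),\qquad K=\Lambda(t_1,\dots,t_M),\qquad L=K(u_1,\dots,u_M).$$

If $\mathbb C_\varepsilon$ does not depend on $\varepsilon$, we also allow $\Lambda=\mathbb R$ in the next two lemmas. Choose among the $t_i$ a transcendence basis $s=(s_1,\dots,s_d)$ of $K$ over $\Lambda$.

**Lemma 5.2** We have $d\le k$. Every derivation $\xi:K\to\mathbb G$ that vanishes on $\Lambda$ satisfies

$$\sum_i u_i\,\xi(t_i)=0. \tag{6}$$

**Proof:** If $d=0$ then $\xi=0$, so suppose $d\ge1$. The coordinates of $x$ are algebraic over $\Lambda(s)$. Hence $x=\varphi(s)$ for some map $\varphi$ that is semialgebraic over $\Lambda$.

Consider the points $\bar s\in\mathbb G^d$ at which $\varphi$ is differentiable and at which $\varphi(\bar s)$ satisfies the conditions defining $\mathbb C_{1/X}$, has the same zero coordinates as $x$, and has $\bar s$ in the $d$ chosen positions. By quantifier elimination, this set is defined by sign conditions on polynomials over $\Lambda$. It contains $s$, and no non-zero polynomial over $\Lambda$ vanishes at $s$. So it contains a neighbourhood of $s$.

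By transfer, some projection of $\mathbb C_\varepsilon$ onto $d$ coordinates has non-empty interior for small $\varepsilon$. Thus $d\le k$.

Again by transfer, $H\circ\varphi$ has a local maximum at $s$, and its partial derivatives vanish there. Since $\sum_i\varphi_i=1$ near $s$, this gives $\sum_iu_i\,\partial_l\varphi_i(s)=0$ for each $l$. Differentiating the minimal polynomial of $t_i$ over $\Lambda(s)$ shows that $\xi(t_i)=\sum_l\partial_l\varphi_i(s)\,\xi(s_l)$. Equation 6 follows. ■

**Lemma 5.3** Let $\delta:L\to\mathbb G$ be a derivation that vanishes on $\Lambda$ and satisfies $\delta u_i=\delta t_i/t_i$ for all $i$. Then $\delta t_i=0$ for all $i$.

**Proof:** Extend $\delta$ to a derivation of $\mathbb G$, as is possible in characteristic zero. Let $C\supseteq\Lambda$ be its field of constants.

Suppose the conclusion fails. Renumber so that $u_1,\dots,u_r$, with $r\ge1$, form a $\mathbb Q$-basis for the span of the $u_i$ modulo $C$. Write

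$$u_i=c_i+\sum_{l=1}^ra_{il}u_l,$$

where $c_i\in C$ and $A=(a_{il})$ is a rational matrix of rank $r$. The product $t_i\prod_lt_l^{-a_{il}}$ has logarithmic derivative $\delta c_i=0$, so it too lies in $C$.

Let $e$ be the transcendence degree of $C(t)$ over $C$. The derivations $\xi$ of $C(t)$ that vanish on $C$ form a space of dimension $e$ over $C(t)$. For such a $\xi$ put $b=(\xi(t_l)/t_l)_{l\le r}$. Then $\xi(t_i)=t_i(Ab)_i$ for all $i$. So $b$ determines $\xi$, and the vectors $b$ also form a space of dimension $e$.

Equation 6, applied to the restriction of $\xi$ to $K$, reads

$$b^\top A^\top TA\,(u_1,\dots,u_r)^\top=-\,b^\top A^\top Tc\ \in\ C(t).$$

Since the $t_i$ are positive, $A^\top TA$ is positive definite and hence invertible. Thus $u_1,\dots,u_r$ satisfy $e$ independent linear equations over $C(t)$. The transcendence degree of $C(t,u)$ over $C$ is then at most $e+(r-e)=r$, contrary to Ax's theorem. ■

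**Corollary 5.4** Entropy has only finitely many local maximisers on any semialgebraic set of probability functions.

**Proof:** The local maximisers form a definable set. If it were infinite, there would be a non-constant maximising germ for the constant family. This contradicts Lemma 5.3 with $\Lambda=\mathbb R$ and $\delta=d/dX$. ■

From here on $\Lambda=\mathbb R(X)$.

**Lemma 5.5** $L$ is closed under differentiation, and $L\subseteq\langle X,\log X,s_1,\dots,s_d\rangle$.

**Proof:** Choose an $L$-linear projection $\pi$ of $\mathbb G$ onto $L$. Then $\delta g=g'-\pi(g')$ defines a derivation $L\to\mathbb G$ that meets the hypotheses of Lemma 5.3. Hence $t_i'=\pi(t'_i)\in L$, and so also $u_i'=t_i'/t_i\in L$. This proves the first claim.

For the second, let $F=\langle X,\log X,s_1,\dots,s_d\rangle$. Being real closed, $F$ contains $K$. We must show that it contains each $u_i$.

Renumber so that $\nu(X),\nu(t_1),\dots,\nu(t_r)$, with $r\ge0$, form a basis for the $\mathbb Q$-span of $\nu(X)$ and all the $\nu(t_i)$. Write

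$$\nu(t_i)=a_{i0}\,\nu(X)+\sum_{l=1}^ra_{il}\,\nu(t_l).$$

The element $t_iX^{-a_{i0}}\prod_lt_l^{-a_{il}}$ of $F$ is positive and has value 0, so its logarithm lies in $F$. Since $\log X\in F$,

$$u_i-\sum_{l=1}^ra_{il}u_l\in F. \tag{7}$$

If $r=0$ we are done. Otherwise put $P_l=\sum_ia_{il}t_i$ for $l=1,\dots,r$. Equations 6 and 7 give

$$\sum_{l=1}^ru_l\,\xi(P_l)\in F$$

for every derivation $\xi:K\to K$ that vanishes on $\Lambda$.

It suffices to show that $P_1,\dots,P_r$ are algebraically independent over $\Lambda$. For then, given $l$, some such $\xi$ sends $P_l$ to 1 and the other $P_j$ to 0. This puts $u_l$ in $F$, and Equation 7 deals with the remaining $u_i$.

Embed $K$ in a field of Hahn series. On its group of exponents choose $\mathbb Q$-linear functionals $\psi_0,\dots,\psi_r$ dual to $\nu(X),\nu(t_1),\dots,\nu(t_r)$. The maps

$$\Theta_l\Big(\sum_\gamma c_\gamma\tau^\gamma\Big)=\sum_\gamma\psi_l(\gamma)\,c_\gamma\tau^\gamma$$

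are derivations vanishing on $\mathbb R$. For $g\ne0$, the ratio $\Theta_l(g)/g$ differs from $\psi_l(\nu(g))$ by at most an infinitesimal. In particular $\Theta_0(X)\ne0$, and $\Theta_l(X)/\Theta_0(X)$ is infinitesimal or zero for $l\ge1$. So the derivations

$$D_l=\Theta_l-\frac{\Theta_l(X)}{\Theta_0(X)}\,\Theta_0\qquad(l=1,\dots,r)$$

vanish on $\Lambda$, and $\tilde a_{il}=D_l(t_i)/t_i$ is infinitely close to $a_{il}$.

Let $A=(a_{il})$ and $\tilde A=(\tilde a_{il})$, with $1\le l\le r$. By the Cauchy–Binet formula,

$$\det\big(D_lP_j\big)=\det(\tilde A^\top TA)=\sum_{|S|=r}\Big(\prod_{i\in S}t_i\Big)\det\tilde A_S\,\det A_S,$$

where the subscript $S$ selects rows. Whenever the rational number $\det A_S$ is non-zero, $\det\tilde A_S$ has the same sign. So every term is non-negative. The term for $S=\{1,\dots,r\}$ is positive, since $A_S$ is then the identity. The determinant is therefore non-zero, and the $P_l$ are algebraically independent over $\Lambda$ by the Jacobian criterion. ■

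The last lemma adapts a standard argument about fields of germs.[^8]

**Lemma 5.6** Suppose a subfield of $\langle X,\log X,g_1,\dots,g_k\rangle$ is closed under differentiation. Then each of its elements $f$ satisfies $|f|\le\exp_k(X^c)$ for some $c>0$.

**Proof:** Suppose not. Put $f_0=|f|$ and $f_{j+1}=f_j'/f_j$; these germs lie in the subfield. I claim that $f_j>\exp_{k-j}(X^c)$ for all $c>0$ and $0\le j\le k$.

This holds for $j=0$ by assumption. If it held for some $j<k$ while $f_{j+1}\le\exp_{k-j-1}(X^c)$, integration would give

$$\log f_j\le O(1)+X\exp_{k-j-1}(X^c)\le\exp_{k-j-1}(X^{c+2}),$$

a contradiction. So the claim holds.

If a germ $g$ tends to infinity and $m\ge1$, then $g^{-1/m}$ tends to 0. Its derivative has a limit, which must be 0. Hence $(g'/g)^m/g\to0$.

It follows that each member of the list $f_0,\dots,f_k,X,\log X$ tends to infinity, and that each but the last outgrows every power of its successor. Their $k+3$ values under $\nu$ are therefore linearly independent over $\mathbb Q$. The valuation inequality allows only $k+2$. ■

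**Proof of Theorem 5.1:** (i) The set of $\varepsilon$ for which some local maximiser has $Q\ne0$ is definable. So it includes either all sufficiently small $\varepsilon$ or none of them, and we may assume the former.

By Corollary 5.4, for each small $\varepsilon$ the least non-zero value of $|Q|$ at a local maximiser is attained. Choose a local maximiser attaining it, definably in $\varepsilon$. This gives a maximising germ $x$ with $1/Q(1/X,x)\in L$. Lemmas 5.2, 5.5 and 5.6 show that $|1/Q(1/X,x)|\le\exp_k(X^c)$ for some $c$.

(ii) In the same way, choose maximising germs $x,\tilde x$ that attain the least non-zero difference in entropy. The field generated by $L$ and $\tilde L$ contains $H(x)-H(\tilde x)$. By Lemma 5.5 it is closed under differentiation and lies in $\langle X,\log X,s,\tilde s\rangle$. Apply Lemma 5.6 with $2k$ in place of $k$. ■

**Theorem 5.7** For every $k\ge1$, the greatest height of a family with at most $k$ degrees of freedom is exactly $k$.

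**Proof:** Theorem 5.1(i), applied to each coordinate of $x$, shows that the height is at most $k$.

For the converse, add to $\Gamma_k(\varepsilon)$ the constraints that all the variables are mutually independent and that $p(b_i)=p(b_i')$ for each $i$. By Lemma 3.1 and Theorem 3.2, this leaves the maximum entropy functions unchanged, so the height is still at least $k$. By Equation 4, a function satisfying the enlarged constraints is determined by $\beta_1,\dots,\beta_k$. So there are at most $k$ degrees of freedom. ■

We can now say what a sparse network achieves with regard to precision.

**Corollary 5.8** Consider families on $n$ two-valued variables.

(i) Let $R\ge3$. Among families whose constraint graph has a triangulation with cliques of size at most $R$, the greatest height lies between $\lfloor(n-1)/5\rfloor$ and $2^{R-1}n$.

(ii) With no restriction on the graph, and $n\ge13$, the greatest height lies between $2^{\lfloor(n-11)/2\rfloor}$ and $2^n-1$.

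**Proof:** The lower bounds come from Theorems 3.2 and 4.1, after adding unconstrained variables. Every family has at most $2^n-1$ degrees of freedom, which gives the upper bound in (ii).

In (i), every maximum entropy function factorises according to a directed acyclic graph, obtained from the triangulation, in which each variable has at most $R-1$ parents.[^9] The functions that so factorise form a semialgebraic set of dimension at most $2^{R-1}n$. Intersect each $\mathbb C_\varepsilon$ with this set and apply Theorem 5.1(i). ■

[^4]: [van den Dries & Miller 1994], [van den Dries et al. 1994] §5. For the general consequences of o-minimality see [van den Dries 1998].
[^5]: [van den Dries et al. 1994] §3 and [van den Dries 1997] §5. The inequality originates with [Wilkie 1996].
[^6]: [Ax 1971] Theorem 3.
[^7]: Apply [Kaplansky 1942] to the real closure of the field.
[^8]: See [Rosenlicht 1983].
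[^9]: [Williamson 2002] §5. No positivity or smoothness is needed for this. The product of the conditional distributions along the cliques has the same clique marginals as $p$, and has greater entropy unless it equals $p$.

## 6 Precision and Probabilistic Logic

One might hope that probabilities as small as those of §3 could safely be rounded to zero. Under convex constraints, Equation 2 guarantees that a negligible loss of entropy has a negligible effect on belief. Under independence constraints it can have the largest possible effect.

**Theorem 6.1** For every $k\ge1$ there are $O(k)$ premises on $5k+4$ two-valued variables, and a proposition $s$, such that:

- the only numbers in the premises are $1/100$, $1/4$, $1/2$ and $1$;
- the constraint graph is triangulated, with cliques of size at most three;
- every maximum entropy function $p$ has $p(s)=1$;
- some local maximiser $q$ has $q(s)=0$ and $0<H(p)-H(q)<1/\exp_k(5)$.

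**Proof:** Add to $\Gamma_k(1/100)$ three variables $S,S',D$ and the premises

$$S\text{ is independent of }S',\qquad p(s\leftrightarrow s')=1,\qquad p\big(d\rightarrow(s\wedge a_k)\big)=1.$$

The graph gains a triangle attached at $A_k$ and an edge attached at $S$. The first two premises give $p(s)=p(s)^2$. So $\mathbb C$ splits into two disjoint compact sets, on which $\sigma=p(s)$ is 0 and 1 respectively.

On either set $S$ and $S'$ contribute no entropy. The entropy of $D$ given the other variables is at most $\sigma\alpha_k\log2$. Hence

$$H\le\Psi+\sigma\alpha_k\log2+h(1/100)+4k\log2,$$

where $\Psi$ is taken with every $f_i=h$. For each chain, equality is attained by making the original variables independent and giving $d$ probability $1/2$ conditional on each assignment that satisfies $s\wedge a_k$.

Let $H_\sigma$ be the greatest entropy on the set indexed by $\sigma$, and let $\alpha^{(\sigma)}$ be the probability of $a_k$ at a function attaining it. Lemma 3.1, with $f_k(\alpha)=h(\alpha)+\sigma\alpha\log2$, gives $0<\alpha^{(\sigma)}<1/\exp_k(5)$ in both cases. Using each optimal chain in the other set, we obtain

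$$0<\alpha^{(0)}\log2\ \le\ H_1-H_0\ \le\ \alpha^{(1)}\log2<\frac1{\exp_k(5)}.$$

So every maximum entropy function has $\sigma=1$. A function $q$ attaining $H_0$ is a local maximiser, because the set $\sigma=0$ is open in $\mathbb C$. ■

Williamson's logic has premises of the form $p(\theta)=r$ alone. Theorem 6.1 shows what happens if it is extended to the independence constraints that he treats elsewhere in the same paper. The premises above entail $p(s)=1$. But suppose an optimiser promises only to return a function that satisfies the premises exactly and comes within $\delta$ of the maximum entropy. It is entitled to report probability 0 for $s$ unless $\delta<1/\exp_k(5)$. Thus no tolerance given by a tower of fixed height in the number of variables suffices for a sound proof procedure of this kind, even for approximate conclusions and cliques of size three.

## 7 Concluding Remarks

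For polynomial constraints depending on a small parameter, the worst-case height of the tower equals the number of degrees of freedom. A triangulated constraint graph with bounded cliques reduces that height from exponential to linear in the number of variables. With independence constraints present it cannot reduce it further.

These results bear on three lines of earlier work. First, the closest results on precision concern linear constraints. Singh and Vishnoi bounded the Lagrange multipliers when the prescribed marginals lie away from the boundary. Straszak and Vishnoi obtained polynomial bounds on near-optimal multipliers when the marginal polytope has small facet coefficients, and a super-polynomial lower bound without that assumption.[^10] Equation 2 shows that entropy maximisation contributes at most one exponential in that setting.

Second, non-linear constraints have been studied by Paris and Vencovská, and Paris showed that independence constraints can destroy uniqueness.[^11] Corollary 5.4 shows that polynomial constraints still leave only finitely many maximisers. It is known that independence statements can encode multiplication, and repeated squaring is the standard way to obtain doubly exponential quantities from polynomial constraints.[^12] The construction in §3 borrows the first idea and the chain-like shape of the second. Its exponentials, however, come from the maximisation itself. I know of no earlier maximum entropy example that exceeds every tower of fixed height.

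Third, van den Dries and Miller proved that every definable function is eventually bounded by some iterated exponential.[^13] That theorem does not say how many exponentials are needed. The exact count depends on Lemmas 5.3 and 5.5, both of which use the particular form of entropy and the positivity of probabilities.

Two limitations should be stated. The lower bounds concern numerical precision in the worst case, and they do not bound the running time of symbolic procedures. The upper bound is asymptotic in $\varepsilon$, with constants that depend on the family. It would be useful to make these constants effective, so as to obtain a sufficient tolerance for a given set of premises. It also remains open whether $2k$ can be replaced by $k$ in Theorem 5.1(ii), and whether towers of unbounded height arise when each premise involves only two propositional variables.

[^10]: [Singh & Vishnoi 2014]; [Straszak & Vishnoi 2019] Theorems 2.1 and 2.2.
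[^11]: [Paris & Vencovská 2001], [Paris 2005].
[^12]: See [Ibeling et al. 2024] for the first point, and the discussion of Khachiyan's example in [Pataki & Touzov 2024] for the second.
[^13]: [van den Dries & Miller 1994].
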